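# Local Minibatch Gibbs Sampling Needs Batches of Size Nearly $\sqrt n$

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest way to minibatch a Gibbs sampler is to subsample the factors adjacent to the chosen variable and apply no correction. De Sa, Chen, and Wong called this Local Minibatch Gibbs, found that it tracks Gibbs sampling in an experiment, and left open both its convergence rate and its limit. We show that the guarantees of their corrected algorithms cannot be extended to it, even approximately. For every $\eta\in(0,1/2)$ we construct ferromagnetic Ising models on $n$ variables, with bounded local energy, on which Gibbs sampling has an optimal log-Sobolev constant and mixes in $O(n\log n)$ steps. On these models, for every batch size between a constant and $n^{1/2-\eta}$, Local Minibatch Gibbs needs $\exp(n^{\Omega(1)})$ steps to mix, and it moves some marginal probabilities from at most $0.26$ to at least $0.99$. We also prove upper bounds for arbitrary factor graphs. They show that our exponents are optimal for the batch size, the mixing time, and the number of corrupted marginals.

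## 1 Introduction

Each iteration of Gibbs sampling evaluates all the factors adjacent to one variable, which is expensive on a dense graph. De Sa, Chen, and Wong [4] reduce this cost by evaluating a random minibatch of factors. Their three main algorithms correct for the subsampling, using a cached energy or an acceptance test, and so preserve the target distribution. The goal of this line of work is a batch size that depends only on the local maximum energy $L$, with only a constant-factor slowdown. Poisson-Gibbs [18] attains this goal with batches of size $O(L^2)$.

The same paper describes a fourth algorithm, *Local Minibatch Gibbs* [4, Algorithm 3], which makes no correction. It is the easiest of the four to implement, and in the reported experiment it behaves much like Gibbs sampling. The authors have no reversibility argument for it, and they leave open how quickly it converges and to what.

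With batch size $B$ and bounded energies, each of its transition probabilities is correct up to a factor $1+O(1/B)$. One might therefore expect that, when Gibbs sampling mixes quickly, a large constant batch gives a fast chain with accurate marginals. In this paper we show that this is false, and that the worst-case batch size needed is about $\sqrt n$. Our contributions, summarized in Table 1, are the following.

- We construct Ising models on which Gibbs sampling mixes optimally, while Local Minibatch Gibbs takes $\exp(\Omega(n/B^{2+\eta}))$ steps to mix.
- We show that on the same models its stationary distribution has $\Omega(n/B^{2+\eta})$ single-variable marginals that are wrong by more than $0.7$.
- We bound its bias and convergence rate on every factor graph. These bounds match the construction up to the arbitrarily small $\eta$ and a logarithm.

**Table 1.** Local Minibatch Gibbs with batch size $B$, on models with bounded energy $\Lambda$ (Definition 1) and Gibbs log-Sobolev constant $\Omega(1/n)$.

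| Quantity | Every such model (Theorem 2) | Our models (Theorem 1) |
|---|---|---|
| Batch size for a constant-factor slowdown | $O(\sqrt n)$ suffices | $n^{1/2-\eta}$ does not |
| Mixing time | $O(n\log n)\cdot e^{O(n\log n/B^2)}$ | $e^{\Omega(n/B^{2+\eta})}$ |
| Marginals with constant error | $O(n/B^2)$ | $\Omega(n/B^{2+\eta})$ |

### 1.1 Background and Definitions

A factor graph has $n$ variables, each with $D$ possible values, and a set of factors $\phi$ with $0\le\phi\le M_\phi$. Its energy is $\zeta=\sum_\phi\phi$, and its distribution is $\pi(x)\propto e^{\zeta(x)}$. We write $A[i]$ for the set of factors that depend on variable $i$, and $\Delta_i=|A[i]|$. Algorithm 1 is the sampler we study. A variable with at most $B$ factors uses all of them.

> **Algorithm 1: one step of Local Minibatch Gibbs [4]**
> 1. Choose a variable $i$ uniformly.
> 2. Choose $S\subseteq A[i]$ uniformly among the sets of size $\min(B,\Delta_i)$.
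> 3. For each value $u$, compute $E_u=\frac{\Delta_i}{|S|}\sum_{\phi\in S}\phi(x\text{ with }x_i=u)$.
> 4. Set $x_i=u$ with probability proportional to $e^{E_u}$.

Let $Q$ be its transition matrix. Let $P$ be that of Gibbs sampling, which takes $S=A[i]$. The chain $Q$ is irreducible and aperiodic, so it has a unique stationary distribution $\bar\pi$.

**Definition 1 (Energy bounds).** The *local maximum energy* and its uniform version are
$$L=\max_i\sum_{\phi\in A[i]}M_\phi,\qquad \Lambda=\max_i\ \Delta_i\max_{\phi\in A[i]}M_\phi .$$

We have $L\le\Lambda$, with equality when all the $M_\phi$ agree. Bounding $\Lambda$ excludes the trivial failure in which a uniform minibatch misses one dominant factor.

**Definition 2 (Convergence).** Let $\mathcal E(g)=\frac12\sum_{x,y}\pi(x)P(x,y)(g(x)-g(y))^2$, and let $\operatorname{Ent}(f)=\mathbf E[f\log f]-\mathbf E f\log\mathbf E f$. The *spectral gap* and *log-Sobolev constant* of Gibbs sampling are
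$$\gamma=\inf_g\frac{\mathcal E(g)}{\operatorname{Var}_\pi(g)},\qquad \alpha=\inf_g\frac{\mathcal E(g)}{\operatorname{Ent}_\pi(g^2)}.$$
The *mixing times* $\tau$ of $P$ and $\bar\tau$ of $Q$ are the numbers of steps needed, from the worst start, to come within total variation distance $1/4$ of $\pi$ and $\bar\pi$ respectively.

The matrix $P$ is an average of orthogonal projections in $L^2(\pi)$, so it is positive semidefinite. Standard results [5] then give $\gamma\ge2\alpha$ and $\tau=O(\alpha^{-1}(1+\log\log\pi_{\min}^{-1}))$, where $\pi_{\min}=\min_x\pi(x)$. Independent fair spins have $\alpha$ of order $1/n$, and we call this order optimal.

### 1.2 Related Work

General perturbation bounds for Markov chains require a one-step error that is small compared with $\gamma$ [15]. The work closest to ours is that of Lin, Liu, and Smith [10] and Lin, Smith, and Zhao [11]. They show that for Gibbs samplers an error of $o(n^{-1/2})$ can suffice for an accurate stationary distribution. In particular, [11] bounds the stationary KL divergence under approximate tensorization of entropy, and applies this to subsampling through a second-order estimate of the one-step error.

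Both papers observe that product measures make the scale $n^{-1/2}$ necessary for accuracy in total variation. In that example, however, the perturbed chain still mixes quickly and all of its marginals are nearly right. We show that these two properties can also fail, at essentially the same scale. Our upper bounds complement theirs: the total variation bound needs only a spectral gap, and we also control the convergence rate.

Schuler, Scotti, and Mirandola [16] bound the Wasserstein bias of an uncorrected minibatch sampler under a Dobrushin-type condition. Crawford and De Roeck [2] prove that the uniqueness regime of ferromagnetic lattice dynamics survives small nonreversible perturbations. Montañà-López et al. [14] give examples in which perturbations destroy rapid mixing of quantum dynamics.

Our construction adapts a known phenomenon. On a tree, an Ising model can be sensitive to its leaves while its Gibbs sampler mixes quickly [1, 12]. We use a dense layered analogue of such a tree to amplify the minibatch bias, and we let the amplified signal switch on a Curie–Weiss bottleneck.

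## 2 A Model That Amplifies Minibatch Bias

In this section we present our main result. A single model defeats a whole range of batch sizes.

**Theorem 1.** *For every $\eta>0$ there are constants $c,C,B_0>0$ with the following property. Let $B_*\ge B_0$ and $N\ge2$ be integers with $N\ge CB_*^{2+\eta}\log N$. Then there is a ferromagnetic Ising model with external fields, having $n\in[N/2,N]$ variables and one factor per edge, for which*
$$L\le\Lambda\le C,\qquad \gamma\ge2\alpha\ge c/n,\qquad \tau\le Cn\log n .$$
*For every batch size $B\in[B_0,B_*]$, Local Minibatch Gibbs on this model satisfies:*

*(a) $\bar\tau\ge\exp(cn/B_*^{2+\eta})$;*

*(b) at least $cn/B_*^{2+\eta}$ variables have $\pi(x_i=1)\le0.26$ and $\bar\pi(x_i=1)\ge0.99$.*

Every sufficiently large constant batch size therefore admits mixing time $e^{\Omega(n)}$. Taking $B_*=\lceil N^{1/2-\eta}\rceil$ gives mixing time $\exp(\Omega(n^\eta))$. Part (a) concerns convergence to the algorithm's *own* stationary distribution, so accepting the bias does not avoid the slowdown.

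**The construction.** Fix integers $q\ge100$, $K\ge3$, and $W\ge q$. The spins $x_i\in\{-1,1\}$ are arranged in layers $V_0,\dots,V_K$ of sizes $n_k=q^{2k}W$. We call $V_0$ the *core*. Put $y_i=x_i+\frac12$ and $b=\operatorname{artanh}\frac12$, and define
$$\zeta(x)=\sum_{\{i,j\}}J_{ij}\,y_iy_j-\sum_ib_ix_i ,$$
where
$$J_{ij}=\begin{cases}\dfrac1{4\sqrt{n_kn_{k+1}}}&i\in V_k,\ j\in V_{k+1},\\[2mm]\dfrac q{5W}&i\ne j\text{ both in }V_0,\end{cases}\qquad b_i=\begin{cases}7q/20&i\in V_0,\\ b&i\notin V_0.\end{cases}$$
The matrix $J$ is symmetric and its other entries are zero. Each edge carries the factor
$$J_{ij}y_iy_j-b_ix_i/\Delta_i-b_jx_j/\Delta_j,$$
shifted to have minimum zero.

For $i\in V_k$ and any neighbor $j$, we have $n_k/q^2\le\Delta_i\le2q^2n_k$ and $1/(4qn_k)\le J_{ij}\le q/(4n_k)$. Hence
$$\frac1{4q^3}\le\Delta_iJ_{ij}\le\frac{q^3}2,\qquad \frac{\Delta_i}{\Delta_j}\le2q^6. \tag{1}$$
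It follows that $\Lambda$ is bounded in terms of $q$ alone.

A Gibbs update gives $x_i$ the mean $\tanh h_i$, where $h_i=\sum_jJ_{ij}y_j-b_i$ is the *local field*. Let $u_k\in[-\frac12,\frac32]$ be the average of $y_i$ over $V_k$, and set $u_{K+1}=0$. Then
$$h_i=s_k-b,\qquad s_k=\tfrac14\left(qu_{k+1}+u_{k-1}/q\right)\qquad(i\in V_k,\ k\ge1), \tag{2}$$
$$h_i=\tfrac q5\left(u_0-\tfrac12-y_i/W\right)+\tfrac q4(u_1-1)\qquad(i\in V_0). \tag{3}$$

The design rests on a difference between two norms. The interaction between layers has operator norm at most $1/2$, which keeps Gibbs sampling fast. Yet by (2), a shift in $u_{k+1}$ moves the field of layer $k$ by $q/4$ times as much. Random fluctuations of the last layer have size about $n^{-1/2}$ and remain harmless. A systematic shift of size $1/B$, for $B$ well below $\sqrt n$, grows to a constant before it reaches the core.

The core responds to this signal through (3). When $u_1\approx0$, its field is strongly negative in every core configuration. When $u_1\ge\frac12$, it has two stable phases.

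**Gibbs sampling is fast.** Under $\pi$ the average $u_1$ stays near zero, and the second phase of the core never appears.

**Lemma 1.** *There is $c>0$, depending only on $q$, such that $\alpha\ge c/n$. Moreover, $\pi(x_i=1)\le0.26$ for all $i\in V_1$.*

**The minibatch bias has a sign.** Outside the core, the equilibrium fields are near $-b$, where $\tanh$ is convex. Noise in the field therefore raises the mean spin. Let $G_i(x)$ be the expected new value of $y_i$ when Algorithm 1 updates variable $i$ in state $x$. Define
$$r=\frac1{16q^3},\qquad\delta=\frac{r^2}{4B},\qquad\psi(s)=\min\left(s,\tfrac s2,\tfrac12\right).$$

**Lemma 2.** *There is $B_0$, depending only on $q$, such that for $B_0\le B\le n_{K-1}/2$ and every state $x$:*

*(a) $|G_i(x)-\frac12-\tanh h_i|\le r/8$ for all $i$;*

*(b) $G_i(x)\ge\psi(s_k)+\delta\mathbf 1\{k=K\}$ for all $i\in V_k$ with $k\ge1$.*

**The bias reaches the core.** Each layer multiplies the shift by at least $q/8$ until it saturates. The next lemma turns this into a statement about the random dynamics. Its proof does not use reversibility.

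**Lemma 3.** *Suppose that $B\ge B_0$, $\delta(q/8)^{K-2}\ge\frac12$, and $W\ge2400\log n$. Then $\bar\tau\ge e^{W/1200}$, and $\bar\pi(x_i=1)\ge0.99$ for all $i\in V_1$.*

The three lemmas are proved in Appendix A. It remains to choose the parameters.

*Proof of Theorem 1.* Choose $q\ge100$ so large that $q^2\le(q/8)^{2+\eta}$. Let $K$ be the least integer with $(q/8)^{K-2}\ge2B_*/r^2$. Then $K\ge3$ and $\sum_kq^{2k}=O_q(B_*^{2+\eta})$.

Set $W=\lfloor N/\sum_kq^{2k}\rfloor$. If $C$ is large enough, then
$$W\ge\max(q,2400\log N),\qquad n\in[N/2,N],\qquad W=\Omega_q(n/B_*^{2+\eta}).$$
The claims about Gibbs sampling follow from (1), Lemma 1, and $\pi_{\min}\ge e^{-O_q(n)}$. Lemma 3 applies to every $B\in[B_0,B_*]$ and gives (a) and (b). ∎

**Other batching rules.** Algorithm 1 enters the argument only through Lemma 2, whose proof also covers sampling with replacement. Our convention for variables of low degree is not essential either. Splitting each factor into $B_*$ equal parts makes every degree at least $B_*$, and changes neither $\pi$, nor $\Lambda$, nor that proof.

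## 3 Matching Guarantees

We now show that the exponents in Theorem 1 cannot be improved. This section applies to every factor graph and every domain size. Let
$$\varepsilon=e^{\Lambda^2/(2B)}-1 ,$$
so that $\varepsilon\le\Lambda^2/B$ whenever $B\ge\Lambda^2$.

**Lemma 4.** *For all states $x,y$, we have $(1+\varepsilon)^{-1}P(x,y)\le Q(x,y)\le(1+\varepsilon)P(x,y)$.*

*Proof.* Fix the state and the variable. Let $\rho$ be the exact conditional distribution, $\hat\rho$ the one computed from $S$, and $\xi_u=E_u-\mathbf E[E_u]$. The difference $\xi_u-\xi_v$ is either identically zero or the error of a sample mean of $B$ numbers in $[-\Lambda,\Lambda]$. Hoeffding's bound, which holds without replacement [9], gives $\mathbf Ee^{\xi_u-\xi_v}\le1+\varepsilon$.

By convexity of $z\mapsto1/z$,
$$\frac{\hat\rho(u)}{\rho(u)}=\frac1{\sum_v\rho(v)e^{\xi_v-\xi_u}}\le\sum_v\rho(v)e^{\xi_u-\xi_v}.$$
Taking expectations gives the upper bound. Jensen's inequality over $S$, applied to the middle expression, gives the lower bound. Averaging over the variable completes the proof. ∎

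The next theorem shows that these errors accumulate at a rate governed by $\varepsilon^2$. We write $\pi_i$ and $\bar\pi_i$ for the marginals of variable $i$.

**Theorem 2.** *Let $\kappa=\varepsilon\sqrt{2/\gamma}$. Local Minibatch Gibbs satisfies the following.*

*(a) $\|\bar\pi-\pi\|_{\rm TV}\le\kappa$. If $\kappa<1$, then for all $x$ and $t$,*
$$\|Q^t(x,\cdot)-\bar\pi\|_{\rm TV}\le\pi_{\min}^{-1/2}\big(1-(1-\kappa)\gamma\big)^t .$$

*(b) $\bar\tau\le13\,\tau\exp(\varepsilon^2\tau)$.*

*(c) $\sum_i\|\bar\pi_i-\pi_i\|_{\rm TV}^2\le2\varepsilon^2/(n\alpha^2)$.*

Part (a) gives a rule for the batch size. For $\kappa_0\in(0,1)$, any $B\ge\Lambda^2\sqrt{2/\gamma}/\kappa_0$ gives bias at most $\kappa_0$ and convergence rate at least $(1-\kappa_0)\gamma$. Theorem 1 shows that no smaller power of $1/\gamma$ guarantees even polynomial mixing.

For bounded $\Lambda$, $\alpha=\Omega(1/n)$, and $\tau=O(n\log n)$, parts (b) and (c) give the other two rows of Table 1.

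**Averaged diagnostics can miss the failure.** By part (c), the root-mean-square error of the stationary marginals is $O(1/B)$ on all of these models, including those of Theorem 1. An error measure that averages over variables, like the one used in the experiments of [4], can thus be small even though the chain mixes exponentially slowly and some marginals are badly wrong.

## 4 Conclusion

We determined the worst-case exponents for Local Minibatch Gibbs on rapidly mixing models with bounded energy. Batches of order $\sqrt n$ preserve the convergence rate and approximately preserve the target. Batches of size $n^{1/2-\eta}$ can destroy both fast mixing and individual marginals, on models where Poisson-Gibbs needs only a constant batch. Dropping the correction therefore has a polynomial price.

Our example is a worst-case construction. Its fields are tuned, and its constants are large and grow as $\eta\to0$. We have not determined the exact threshold for a fixed small value of $\Lambda$.

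## A Proofs

In the proofs of Lemmas 1–3, $C$ denotes a constant that depends only on $q$ and may change from line to line. We write $x^i$ for $x$ with spin $i$ flipped, and $\nabla_ig(x)=g(x^i)-g(x)$. We also put
$$R(s)=\tfrac12+\tanh(s-b).$$
The function $R$ is increasing and 1-Lipschitz, and $R(0)=0$.

We use two published consequences of the spectral Dobrushin condition. Let $\mu$ be a distribution on $\{-1,1\}^m$ with conditional means $\tanh h_i(x)$, where $|h_i|\le H$. The *influence* of $j$ on $i$ is $\max_x\frac12|\tanh h_i(x)-\tanh h_i(x^j)|$. Suppose the influences are bounded entrywise by a matrix of operator norm at most $1/2$. Then, for all $g$,
$$\operatorname{Var}_\mu(g)\le2\sum_i\mathbf E_\mu\operatorname{Var}(g\mid x_{-i}), \tag{4}$$
$$\operatorname{Ent}_\mu(g^2)\le C_H\sum_i\mathbf E_\mu(\nabla_ig)^2, \tag{5}$$
where $C_H$ depends only on $H$. Inequality (4) is due to Wu [17]. Inequality (5) is Marton's approximate tensorization theorem [13] (see also [7]) combined with the two-point log-Sobolev inequality.

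We also use the entropy inequality [3]: for $f\ge0$,
$$\lambda\mathbf E[f\xi]\le\operatorname{Ent}(f)+\mathbf E[f]\log\mathbf Ee^{\lambda\xi}.$$
If $\log\mathbf Ee^{\lambda\xi}\le v\lambda^2$ for all real $\lambda$, optimizing over $\lambda$ gives
$$(\mathbf E[f\xi])^2\le4v\,\mathbf E[f]\operatorname{Ent}(f). \tag{6}$$

### Proof of Lemma 1

We treat the outer layers given the core, then the marginal of the core. We combine the two by the two-scale method (compare [8]).

*The outer layers.* Let $Y=\sqrt{n_1}\,u_1$. For $z\in\mathbb R$, let $\mu_z$ be the distribution on the spins of $V_1\cup\dots\cup V_K$ whose energy is $zY$ plus all terms of $\zeta$ that do not involve the core. Let $F(z)$ be the logarithm of its normalizing constant.

Given a core configuration $\sigma$, the other spins have law $\mu_{z(\sigma)}$, where $z(\sigma)=\sqrt W u_0/4$. We have $|z(\sigma)|\le3\sqrt W/8$, and flipping one core spin changes $z(\sigma)$ by $1/(2\sqrt W)$.

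Under any $\mu_z$, the influences are at most $J_{ij}$. Let $e_k$ be the indicator of $V_k$, normalized to be a unit vector. The restriction of $J$ to the outer layers is
$$\tfrac14\sum_{k=1}^{K-1}\left(e_ke_{k+1}^\top+e_{k+1}e_k^\top\right),$$
which has norm at most $1/2$. Hence (5) holds for each $\mu_{z(\sigma)}$ with a constant $C$. Also, for all $z$, (4) gives
$$\operatorname{Var}_{\mu_z}(\sqrt{n_k}\,u_k)\le2,\qquad\text{and in particular}\qquad 0\le F''(z)\le2. \tag{7}$$

Under $\mu_0$, the fields are given by (2) with $u_0$ replaced by $0$. Thus $|\mathbf Eu_k|=|\mathbf ER(s_k)|\le\mathbf E|s_k|$. Put $M=\max_{k\ge1}\sqrt{n_k}\,\mathbf E_{\mu_0}|u_k|$. By (2) and (7), $M\le M/2+\sqrt2$, so $|F'(0)|\le M\le3$. Since $W\ge100$,
$$|F'(z)|\le3+2|z|\le2\sqrt W\qquad\text{for }|z|\le3\sqrt W/8. \tag{8}$$
In particular, $\mathbf E_\pi[u_1\mid\sigma]=F'(z(\sigma))/\sqrt{n_1}\le2/q$. By symmetry within $V_1$, each $i\in V_1$ has
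$$\pi(x_i=1)=\tfrac14+\tfrac12\mathbf E_\pi u_1\le0.26 .$$

*The core.* The marginal $\nu$ of the core has energy
$$\frac q{5W}\sum_{i<j}y_iy_j-\frac{7q}{20}\sum_ix_i+F(z(\sigma)).$$
By (8), the last term contributes at most $1/2$ in absolute value to each local field. So the fields of $\nu$ are bounded in terms of $q$, and each is at most
$$\frac{3q}{10}-\frac{7q}{20}+\frac12=\frac12-\frac q{20}.$$
By (7), flipping another core spin changes a field by at most $\frac{2q}{5W}+\frac1{4W}\le\frac qW$. Since $\tanh'(h)\le4e^{2h}$, each influence is at most $2qe^{1-q/10}/W\le1/(2W)$. Hence (5) holds for $\nu$.

*Combining the two.* Write $\mathbf E_\sigma$, $\operatorname{Ent}_\sigma$, and $\|\cdot\|_\sigma$ for the expectation, entropy, and $L^2$ norm under $\mu_{z(\sigma)}$. Given $g$, put $g_\sigma=g(\sigma,\cdot)$ and $\Gamma(\sigma)=\|g_\sigma\|_\sigma$. Then
$$\operatorname{Ent}_\pi(g^2)=\mathbf E_\nu\operatorname{Ent}_\sigma(g_\sigma^2)+\operatorname{Ent}_\nu(\Gamma^2). \tag{9}$$

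Fix $i\in V_0$, let $\sigma'=\sigma^i$, and let $\ell$ be the density of $\mu_{z(\sigma')}$ with respect to $\mu_{z(\sigma)}$. It is proportional to $e^{\pm Y/(2\sqrt W)}$, and $Y/(2\sqrt W)=qu_1/2$ lies in an interval of length $q$. Therefore $\ell\le e^q$, and $\ell$ is a $\beta$-Lipschitz function of $Y$ with $\beta=e^q/(2\sqrt W)$.

By (7), $\log\mathbf E_\sigma e^{\lambda(Y-\mathbf E_\sigma Y)}\le\lambda^2$. With $Y'$ an independent copy of $Y$, Jensen's inequality and symmetry give
$$\mathbf E_\sigma e^{\lambda(\ell-1)}\le\mathbf E\cosh\big(\lambda(\ell(Y)-\ell(Y'))\big)\le\mathbf E\cosh\big(\lambda\beta(Y-Y')\big)\le e^{2\beta^2\lambda^2}.$$
For $g_\sigma\not\equiv0$, inequality (6) now yields
$$\big(\|g_\sigma\|_{\sigma'}-\|g_\sigma\|_\sigma\big)^2\le\frac{\big(\mathbf E_\sigma[g_\sigma^2(\ell-1)]\big)^2}{\mathbf E_\sigma[g_\sigma^2]}\le\frac{2e^{2q}}W\operatorname{Ent}_\sigma(g_\sigma^2).$$
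The resulting bound is trivial when $g_\sigma\equiv0$. By the triangle inequality,
$$|\nabla_i\Gamma(\sigma)|\le\|g_{\sigma'}-g_\sigma\|_{\sigma'}+\big|\|g_\sigma\|_{\sigma'}-\|g_\sigma\|_\sigma\big| .$$
Squaring and summing over the $W$ core spins gives
$$\sum_{i\in V_0}(\nabla_i\Gamma(\sigma))^2\le2e^q\sum_{i\in V_0}\mathbf E_\sigma(\nabla_ig)^2+4e^{2q}\operatorname{Ent}_\sigma(g_\sigma^2).$$
Apply (5) for $\nu$ in (9), use this bound, and then apply (5) for each $\mu_{z(\sigma)}$. The result is
$$\operatorname{Ent}_\pi(g^2)\le C\sum_i\mathbf E_\pi(\nabla_ig)^2 .$$
The fields (2) and (3) are bounded in terms of $q$, so $P(x,x^i)\ge1/(Cn)$. The right side is therefore at most $Cn\,\mathcal E(g)$. ∎

### Proof of Lemma 2

For our factors, $(E_1-E_{-1})/2=h_i+\xi$, where $\xi$ is the error of a sample mean drawn from the $\Delta_i$ numbers $\Delta_iJ_{ij}y_j$. Thus
$$G_i=\tfrac12+\mathbf E\tanh(h_i+\xi),\qquad\mathbf E\xi=0 .$$
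By (1), these numbers have absolute values in $[2r,q^3]$. Let $\omega^2$ be their variance. Put $m=|S|$ and $v=1/m-1/\Delta_i$, and note that $0\le v\le1/B$. We claim that
$$\omega^2v\le\mathbf E\xi^2\le2\omega^2v,\qquad\mathbf E|\xi|^3\le Cv^{3/2}. \tag{10}$$

The first part follows from the exact formula $\mathbf E\xi^2=\omega^2v\,\Delta_i/(\Delta_i-1)$. For the second there are three cases.

- If $m\le\Delta_i/2$, Hoeffding's tail bound gives $\mathbf E|\xi|^3\le Cm^{-3/2}$, and $1/m\le2v$.
- If $\Delta_i/2<m<\Delta_i$, then $\xi$ is $-(\Delta_i-m)/m$ times the error of the complementary sample. So $\mathbf E|\xi|^3\le C((\Delta_i-m)/m^2)^{3/2}$, and $(\Delta_i-m)/m^2\le2v$.
- If $m=\Delta_i$, then $\xi=0$.

For sampling with replacement, (10) holds with $v=1/B$.

Since $|\tanh''|\le1$, Taylor's theorem and (10) give $|G_i-\frac12-\tanh h_i|\le C/B$. This proves (a) when $B_0$ is large.

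For (b), note that $R'\le\frac34$ on $(-\infty,0]$ and $R'\ge\frac34$ on $[0,2b]$. As $2b=\log3>1$,
$$R(s)\ge\tfrac34\min(s,1)\ge\psi(s)+\tfrac14\min(|s|,1). \tag{11}$$
If $|s_k|>r$, then (a) and (11) give $G_i\ge\psi(s_k)+r/8\ge\psi(s_k)+\delta$.

Suppose instead that $|s_k|\le r$. The population has mean $s_k$, so $\omega^2\ge4r^2-r^2=3r^2$. We have $\tanh''(-b)=\frac34$ and $|\tanh'''|\le2$, so $\tanh''(h_i)\ge\frac12$. For large $B_0$, Taylor's theorem and (10) give
$$G_i-R(s_k)\ge\tfrac14\mathbf E\xi^2-\tfrac13\mathbf E|\xi|^3\ge\tfrac34r^2v-Cv^{3/2}\ge\tfrac12r^2v .$$
This is nonnegative in every layer. In layer $K$ we have $\Delta_i=n_{K-1}\ge2B$, so $v\ge1/(2B)$ and the bound is at least $\delta$. Together with (11), this proves (b). ∎

### Proof of Lemma 3

The hypothesis on $\delta$ gives $n_{K-1}\ge(q/8)^{K-2}\ge2B$, so Lemma 2 applies. Let $X_t$ be the chain $Q$, with any initial distribution, and write $u_k(t)=u_k(X_t)$.

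*Removing the noise.* Let $\bar G_k$ be the average of $G_i$ over $V_k$, and let $\theta=1-1/n$. Then
$$u_k(t+1)=\theta u_k(t)+\tfrac1n\bar G_k(X_t)+d_k(t+1),$$
where the $d_k$ are martingale differences. One step changes $u_k$ by at most $2/n_k$, and it selects layer $k$ with probability $n_k/n$. So $|d_k|\le4/n_k$, and the conditional variance of $d_k$ is at most $4/(nn_k)$. Unrolling the recursion gives
$$u_k(t)=\theta^tu_k(0)+\frac1n\sum_{j<t}\theta^{t-1-j}\bar G_k(X_j)+Z_k(t), \tag{12}$$
where $Z_k(t)=\sum_{j=1}^t\theta^{t-j}d_k(j)$. The coefficients of $u_k(0)$ and the $\bar G_k(X_j)$ sum to one.

For fixed $t$, the conditional variances of the terms of $Z_k(t)$ sum to at most $4/n_k$. Freedman's inequality [6] therefore gives
$$\mathbf P(|Z_k(t)|\ge a)\le2\exp\left(-\frac{n_ka^2}{8(1+a/3)}\right).$$
At $a=q^{-k}/8$, this is at most $2e^{-W/600}$.

Put $T=\lfloor e^{W/1200}\rfloor\ge n^2$. Let $\mathcal G$ be the event that $q^k|Z_k(t)|\le\frac18$ for all $0\le k\le K$ and all $t\le T$. A union bound gives
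$$\mathbf P(\mathcal G^c)\le2(K+1)e^{-W/1200}\le2(K+1)/n^2\le0.001 .$$

*A lower barrier.* Define $a_0=-\frac12$ and $a_{K+1}=0$. For $1\le k\le K$, define
$$a_k=\min\left(\tfrac12,\ \delta(q/8)^{K-k}\right),\qquad s_k^*=\tfrac14\left(qa_{k+1}+a_{k-1}/q\right).$$
By hypothesis, $a_1=a_2=\frac12$. We claim that
$$a_k\le\psi(s_k^*)+\delta\mathbf 1\{k=K\}\qquad(1\le k\le K). \tag{13}$$
For $k=K$, this holds because $s_K^*\ge0$ and $a_K\le\delta$. For $2\le k<K$, we have $\psi(s_k^*)\ge\min(qa_{k+1}/8,\frac12)=a_k$. For $k=1$, we have $s_1^*\ge1$, so $\psi(s_1^*)=\frac12$.

We measure how far the chain lies below this barrier by
$$w(t)=\max_{1\le k\le K}q^k\big(a_k-u_k(t)\big)_+ .$$
In every state $u_0\ge a_0$ and $u_{K+1}=a_{K+1}$, so (2) gives $s_k^*-s_k(X_t)\le q^{-k}w(t)/2$. The function $\psi$ is nondecreasing and 1-Lipschitz. Lemma 2(b) and (13) thus give
$$\bar G_k(X_t)\ge a_k-q^{-k}w(t)/2 .$$
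Substituting into (12), on $\mathcal G$ we have, for all $t\le T$,
$$w(t)\le\theta^tw(0)+\frac1{2n}\sum_{j<t}\theta^{t-1-j}w(j)+\frac18 .$$
Let $\theta_1=1-1/(2n)$. Since $\theta_1-\theta=1/(2n)$, we have the identity $\theta^t+\frac1{2n}\sum_{j<t}\theta^{t-1-j}\theta_1^j=\theta_1^t$. Induction on $t$ now gives
$$w(t)\le\theta_1^t\,w(0)+\tfrac14\qquad\text{on }\mathcal G,\text{ for all }t\le T. \tag{14}$$

*The stationary marginals.* Start the chain from $\bar\pi$, and let $t_0=\lceil2n\log n\rceil\le T$. Every state has $w\le q^K\le\sqrt n$, so (14) gives $w(t_0)\le1$ on $\mathcal G$. Since $X_{t_0}\sim\bar\pi$,
$$\bar\pi\left(u_2\ge\tfrac12-q^{-2}\right)\ge0.999 .$$
In such a state, (2) gives $h_i\ge11$ for $i\in V_1$. By Lemma 2(a), an update of $i$ then sets $x_i=1$ with probability at least $0.999$. By stationarity, $\bar\pi(x_i=1)$ equals the $\bar\pi$-average of this update probability. It is therefore at least $0.999^2>0.99$.

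*Slow mixing.* Consider two initial states. In both, every spin outside the core is $+1$. The core spins are all $+1$ in the first state and all $-1$ in the second. Both have $w(0)=0$. On $\mathcal G$, inequality (14) and the bound $u_1\le\frac32$ give
$$|u_1(t)-1|\le\frac12+\frac1{4q}\qquad(t\le T).$$

Let $m_t=u_0(t)-\frac12$ be the average core spin. For the first initial state, we show by induction that on $\mathcal G$ we have $m_t\ge\frac34$ for all $t\le T$. Suppose this holds before time $t$. By (3) and $W\ge q$, every core field at those times is at least
$$\frac{3q}{20}-\frac3{10}-\frac q8-\frac1{16}\ge2 .$$
Lemma 2(a) then gives $\bar G_0(X_j)-\frac12\ge\tanh2-r/8\ge\frac78$ for all $j<t$. By (12), $m_t\ge\frac78-\frac18=\frac34$, which completes the induction.

For the second initial state, the same argument with signs reversed gives $m_t\le-\frac34$ for all $t\le T$ on $\mathcal G$. The two laws at time $T$ are therefore at total variation distance at least $0.998$, and they cannot both be within $1/4$ of $\bar\pi$. Hence $\bar\tau\ge T+1\ge e^{W/1200}$. ∎

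### Proof of Theorem 2

By Lemma 4, $|Q-P|\le\varepsilon\min(P,Q)$ entrywise. We first bound the Dirichlet form of $f=\sqrt{\bar\pi/\pi}$ by a standard entropy-production computation. Stationarity gives
$$\sum_{x,y}\bar\pi(x)Q(x,y)\log\frac{f(y)}{f(x)}=0 .$$
Using $\log z\le z-1$, and then Cauchy–Schwarz with $\mathbf E_\pi f^2=1$,
$$\begin{aligned}0&\le\sum_{x,y}\pi(x)Q(x,y)f(x)\big(f(y)-f(x)\big)\\&\le-\mathcal E(f)+\varepsilon\sum_{x,y}\pi(x)P(x,y)f(x)|f(y)-f(x)|\\&\le-\mathcal E(f)+\varepsilon\sqrt{2\mathcal E(f)} .\end{aligned}$$
Hence
$$\mathcal E(f)\le2\varepsilon^2. \tag{15}$$

*Part (a).* Norms are taken in $L^2(\pi)$. By Cauchy–Schwarz and (15),
$$\|\bar\pi-\pi\|_{\rm TV}\le\tfrac12\|f-1\|\,\|f+1\|=\sqrt{\operatorname{Var}_\pi(f)}\le\kappa .$$

For the rate, let $g$ have mean zero and norm one, and put $z=\|Pg\|$. Since $P$ is positive semidefinite, $z\le1-\gamma$. The rows of $Q-P$ sum to zero, so
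$$|(Q-P)g(x)|^2\le\varepsilon^2\big(P(g^2)(x)-(Pg(x))^2\big).$$
Averaging over $\pi$ gives $\|(Q-P)g\|\le\varepsilon\sqrt{1-z^2}$. Since $1-z\ge\gamma$, this is at most $\kappa(1-z)$. Thus
$$\|Qg\|\le z+\kappa(1-z)\le1-(1-\kappa)\gamma .$$
Because $Q$ fixes constants, it contracts the standard deviation under $\pi$ by this factor.

For any event $U$, the function $Q^t(\cdot,U)$ therefore has standard deviation at most $\frac12(1-(1-\kappa)\gamma)^t$. Its values then differ by at most $\pi_{\min}^{-1/2}(1-(1-\kappa)\gamma)^t$. The number $\bar\pi(U)$ is an average of those values, which proves the claim.

*Part (b).* For each $x$, summing over the common support of $P(x,\cdot)$ and $Q(x,\cdot)$,
$$\sum_y\frac{P(x,y)^2}{Q(x,y)}=1+\sum_y\frac{(P(x,y)-Q(x,y))^2}{Q(x,y)}\le1+\varepsilon^2 .$$
So the likelihood ratio of $P$ to $Q$ on paths of length $\tau$ has second moment at most $e^{\varepsilon^2\tau}$ under $Q$. By Cauchy–Schwarz, for every event $U$,
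$$Q^\tau(x,U)\ge e^{-\varepsilon^2\tau}P^\tau(x,U)^2 .$$
For any states $x,x'$, the definition of $\tau$ gives $P^\tau(x,U)+P^\tau(x',U^c)\ge\frac12$. Hence
$$Q^\tau(x,U)+Q^\tau(x',U^c)\ge\tfrac18e^{-\varepsilon^2\tau}.$$
Any two rows of $Q^\tau$ are thus within total variation distance $1-\frac18e^{-\varepsilon^2\tau}$. The maximum distance between rows is submultiplicative, so
$$\bar\tau\le\tau\left\lceil8\log4\cdot e^{\varepsilon^2\tau}\right\rceil\le13\,\tau e^{\varepsilon^2\tau}.$$

*Part (c).* Let $c_i=\|\bar\pi_i-\pi_i\|_{\rm TV}$, and choose sets $U_i$ with $\bar\pi_i(U_i)-\pi_i(U_i)=c_i$. Put
$$\Sigma=\sum_ic_i^2,\qquad\xi(x)=\sum_ic_i\big(\mathbf 1\{x_i\in U_i\}-\pi_i(U_i)\big).$$
Then $\mathbf E_\pi\xi=0$ and $\mathbf E_\pi[f^2\xi]=\Sigma$. Also $\sum_yP(x,y)(\xi(x)-\xi(y))^2\le\Sigma/n$ for every $x$.

By reversibility, $\mathcal E(g)=\sum_{x,y}\pi(x)P(x,y)(g(x)-g(y))_+^2$. Taking $g=e^{\lambda\xi/2}$ and using $(e^a-e^{a'})_+\le|a-a'|e^a$, we obtain
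$$\operatorname{Ent}_\pi(e^{\lambda\xi})\le\frac{\mathcal E(e^{\lambda\xi/2})}\alpha\le\frac{\lambda^2\Sigma}{4n\alpha}\,\mathbf E_\pi e^{\lambda\xi}.$$
Herbst's argument [3] turns this into $\log\mathbf E_\pi e^{\lambda\xi}\le\lambda^2\Sigma/(4n\alpha)$ for all real $\lambda$. Finally, (6), the definition of $\alpha$, and (15) give
$$\Sigma^2\le\frac\Sigma{n\alpha}\operatorname{Ent}_\pi(f^2)\le\frac\Sigma{n\alpha}\cdot\frac{2\varepsilon^2}\alpha .$$
Therefore $\Sigma\le2\varepsilon^2/(n\alpha^2)$. ∎
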